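# Closure Operators and the Iterated Levi Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chandler and Booth asked whether restrained and lexicographic revision can be obtained by contracting, adding the input to the resulting conditional belief set, and applying a closure operator, as natural revision can with rational closure. We answer this question for finite languages. Both candidates that they name, lexicographic closure and maximum entropy closure, yield *restrained* revision, provided that the input is not already believed or is given extra weight. No closure operator satisfying Inclusion yields lexicographic revision, whichever contraction is used. More generally, a Darwiche–Pearl operator arises from such a closure operator iff it satisfies a restricted form of Boutilier's postulate (CB), and rational closure then suffices. For the three standard closures, half of this postulate survives the passage from conditional belief sets to arbitrary bases. We also show, contrary to a claim of Chandler and Booth, that the rational closure identity and the New Levi Identity do not jointly force natural revision. Restrained revision satisfies both. Indeed, on total preorders, the logarithm of the number of operators that do so is asymptotic to that of the number of all Darwiche–Pearl operators. Finally, a second contraction, placed after the closure step, recovers all three classic operators.

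## 1 Introduction

According to the Levi Identity, to revise by $A$ is to give up $\neg A$, add $A$, and draw the consequences. Whether anything similar holds for iterated change depends on what drawing the consequences means for conditional beliefs.

Chandler and Booth [5] showed that classical consequence will not do, and that rational closure makes the last step a natural revision. They later extended this observation to conditional inputs [6]. They also asked whether other closure operators stand in the same relation to the other two 'elementary' operators [5, 7], restrained and lexicographic revision. As possible candidates they mentioned lexicographic closure [15] and maximum entropy closure [10]. The former had already been connected to lexicographic revision, in a different sense, by Booth [1].

Their own negative result [5, Proposition 4] concerns one particular contraction operator. They note that its proof breaks down for priority contraction and for the contraction associated with restrained revision. To our knowledge, the question has remained open.

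The present paper settles it and determines the exact reach of the method. Section 2 fixes the framework. Section 3 computes the effect of the two candidate closures. Section 4.1 characterises the revision operators obtainable from any closure operator that retains its premises, and rules out lexicographic revision. Section 4.2 asks what is gained by working with bases. Section 4.3 corrects the claim of [5] that two natural extensions of the Levi Identity jointly single out natural revision. Section 5 shows how to get around the lower bound, and Section 6 lists some remaining questions. Proofs are collected in the appendix.

## 2 Preliminaries

### 2.1 Single-step change

The language is propositional and finitely generated, with a set $W$ of $n\geq 4$ worlds. We identify a sentence with its set of models, and a belief state $\Psi$ with a total preorder $\preccurlyeq_\Psi$ on $W$. Its equivalence classes, or *levels*, are numbered from $0$, the most plausible. The belief set $[\Psi]$ consists of the sentences true throughout level $0$. Inputs $A$ are consistent. Given $\Psi$ and $A$, we always write
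$$M=\min(\Psi,A),\qquad D=\min(\Psi,W)\setminus A .$$
Thus $D$ contains the initially most plausible worlds that $A$ displaces. It is empty iff $A\in[\Psi]$, and otherwise equals $\min(\Psi,\neg A)$.

The AGM postulates say that level $0$ of $\Psi*A$ is $M$ and that level $0$ of $\Psi\div\neg A$ is $M\cup D$. All revisions and contractions below satisfy them.

A conditional $B\Rightarrow E$, with $B$ consistent, is *verified* by the worlds in $B\cap E$ and *violated* by those in $B\setminus E$. We identify $A$ with $\top\Rightarrow A$. The conditional belief set $[\Psi]_c$ contains $B\Rightarrow E$ iff $\min(\Psi,B)\subseteq E$. A set of conditionals is *consistent* if it is included in some $[\Psi]_c$.

Since $x\prec_\Psi y$ is expressed by $\{x,y\}\Rightarrow\{x\}$ for $x\neq y$, we have $[\Psi]_c\subseteq[\Theta]_c$ iff $\Theta$ *refines* $\Psi$, that is, iff $x\prec_\Psi y$ implies $x\prec_\Theta y$.

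### 2.2 Iterated change

Write $\Psi\trianglelefteq_A\Theta$ when the following hold:

- $\Psi$ and $\Theta$ agree within $A$ and within $\neg A$.
- For $x\in A$ and $y\notin A$, $x\prec_\Psi y$ implies $x\prec_\Theta y$, and $x\preccurlyeq_\Psi y$ implies $x\preccurlyeq_\Theta y$.

This relation is reflexive and transitive. A *DP revision* always has $\Psi\trianglelefteq_A\Psi*A$; these are the postulates of Darwiche and Pearl [9]. A contraction is *regular* if it always has $\Psi\trianglelefteq_A\Psi\div\neg A$; these are the postulates of Chopra et al. [8].

The three elementary operators are DP revisions.

- *Natural revision* $*_N$ [4] moves $M$ to the bottom and changes nothing else.
- *Restrained revision* $*_R$ [3] also breaks every tie between an $A$-world and a $\neg A$-world in favour of the former.
- *Lexicographic revision* $*_L$ [18] puts all $A$-worlds below all $\neg A$-worlds.

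For a DP revision $*$, let $\Psi\div_*\neg A$ have level $0$ equal to $M\cup D$, and order the remaining worlds as $\Psi*A$ does. This is one of the TeamQueue constructions of [2], and it is regular (Lemma 2). From $*_N$, $*_R$ and $*_L$ it produces natural contraction $\div_N$, restrained contraction $\div_R$ and priority contraction $\div_P$.

We use the New Levi Identity of Nayak et al. [17] in the form adopted in [5]:

> **(NLI)** $\ \Psi*A=(\Psi\div\neg A)*A$.

### 2.3 Closure operators

A *closure operator* assigns a set of conditionals $\mathrm C(\Delta;A)$ to each $\Delta$ and $A$ such that $\Delta\cup\{A\}$ is consistent. It is

- *inclusive* if $\Delta\cup\{A\}\subseteq \mathrm C(\Delta;A)$;
- *symmetric* if every permutation of $W$ fixing $\Delta$ and $A$ fixes $\mathrm C(\Delta;A)$;
- *plain* if its value depends only on $\Delta\cup\{A\}$, in which case we write $\mathrm C(\Delta\cup\{A\})$.

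The operators of [5] are plain. Allowing an operator to see which premise is new only strengthens our lower bounds. The identity under study is

> **(iLIC)** $\ [\Psi*A]_c=\mathrm C([\Psi\div\neg A]_c;A)$.

Three plain operators will concern us. Let $\Delta$ be consistent.

**Rational closure** [16, 19]. A *model* of $\Delta$ is a function $\kappa:W\to\mathbb N$ under which each violator of a member of $\Delta$ has a larger value than some verifier of that member. Models are closed under pointwise minimum, so there is a least one. $\mathrm C_{\rm rat}(\Delta)$ is the conditional belief set of the order that it induces. By [5, Theorem 4], $\mathrm C_{\rm rat}([\Theta]_c\cup\{A\})=[\Theta*_NA]_c$ whenever $\neg A\notin[\Theta]$. So (iLIC) for $\mathrm C_{\rm rat}$ amounts to

> **(iLIRC)** $\ \Psi*A=(\Psi\div\neg A)*_NA$.

**Lexicographic closure** [15]. The *rank* of $B\Rightarrow E$ is the minimum on $B$ of the least model of $\Delta$. For each world, count the members of $\Delta$ of each rank that it violates. Order the worlds by comparing these counts lexicographically, highest rank first, with fewer violations better. $\mathrm C_{\rm lex}(\Delta)$ is the conditional belief set of this order.

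**Maximum entropy closure** [10]. For $0<\delta<1$, let $p_\delta$ maximise entropy among the distributions on $W$ that satisfy
$$p(B\setminus E)\le\delta\,p(B\cap E)\qquad\text{for all }B\Rightarrow E\in\Delta .$$
$\mathrm C_{\rm ME}(\Delta)$ consists of the conditionals $B\Rightarrow E$ with $p_\delta(E\mid B)\to1$ as $\delta\to0$.

The last two have non-plain variants that give the new premise $\gamma$ extra weight. In $\mathrm C^+_{\rm lex}(\Delta;\gamma)$, the premise $\gamma$ is counted once in addition to the members of $\Delta$, even if it is one of them. In $\mathrm C^+_{\rm ME}(\Delta;\gamma)$, the constraint for $\gamma$ has $\delta^n$ in place of $\delta$.

## 3 Two alternatives to rational closure

Lexicographic and maximum entropy closure disagree in general [15]. On the sets that occur in (iLIC), they turn out to coincide. We allow the new premise to be any conditional, which gives a restrained counterpart to [6, Proposition 11].

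**Theorem 1.** *Let $\gamma=B\Rightarrow E$, where $B\Rightarrow\neg E\notin[\Theta]_c$, and let $\mathrm C$ be $\mathrm C_{\rm lex}$ or $\mathrm C_{\rm ME}$. Then*
$$\mathrm C^+([\Theta]_c;\gamma)=[\Theta*_R(\neg B\vee E)]_c .$$
*The plain closure $\mathrm C([\Theta]_c\cup\{\gamma\})$ has the same value if $\gamma\notin[\Theta]_c$, and equals $[\Theta]_c$ otherwise.*

Restrained revision therefore has a derivation from entropy maximisation. (Under a different semantics, entropy maximisation is known to return the rational closure [13].)

Now take $\Theta=\Psi\div\neg A$ and $\gamma=\top\Rightarrow A$. Since $A\in[\Theta]$ iff $A\in[\Psi]$, we obtain the equivalence requested in [5].

**Corollary 1.** *Let $*=*_R$ and let $\div$ be any contraction. For $\mathrm C^+_{\rm lex}$ and $\mathrm C^+_{\rm ME}$, (iLIC) is equivalent to (NLI). For $\mathrm C_{\rm lex}$ and $\mathrm C_{\rm ME}$, the two are equivalent at every $\Psi,A$ with $A\notin[\Psi]$.*

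No plain operator can remove the last restriction for all contractions, for the reason behind [5, Proposition 4]. The pair $*_R,\div_N$ satisfies (NLI). Let $\Psi$ have levels $\{w\}$ and $W\setminus\{w\}$, and let $x\neq w$. The inputs $\top$ and $\{w,x\}$ both present a plain operator with the set $[\Psi]_c$, yet restrained revision treats them differently.

Both closures are sensitive to the form in which the input is given, and this too is unavoidable. Call $\mathrm C$ *extensional* if $\mathrm C([\Theta]_c;A)$ depends on $A$ only through $\mathrm{Cn}([\Theta]\cup\{A\})$.

**Proposition 1.** *If a DP revision and a regular contraction satisfy (iLIC) for an extensional $\mathrm C$, inclusive or not, then they satisfy (iLIRC).*

## 4 The limits of closure

### 4.1 A characterisation

Natural revision is characterised by the postulate (CB): if $\neg B\in[\Psi*A]$, then $[(\Psi*A)*B]=[\Psi*B]$ [4, 9]. We need its restriction to second inputs compatible with the original beliefs, and one half of that restriction.

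> **(CB$^{\rm r}$)** If $\neg B\notin[\Psi]$ and $\neg B\in[\Psi*A]$, then $[(\Psi*A)*B]=[\Psi*B]$.
>
> **(CB$^{\rm w}$)** If $\neg B\notin[\Psi]$ and $\neg B\in[\Psi*A]$, then $[(\Psi*A)*B]\subseteq[\Psi*B]$.

Semantically, these say that the displaced worlds come second.

**Proposition 2.** *A revision satisfies (CB$^{\rm r}$) iff level $1$ of $\Psi*A$ equals $D$ whenever $D\neq\varnothing$. It satisfies (CB$^{\rm w}$) iff that level includes $D$ whenever $D\neq\varnothing$.*

In particular, $*_N$ and $*_R$ satisfy (CB$^{\rm r}$). Our main result is that this postulate marks the exact limit of the method.

**Theorem 2.** *For a DP revision $*$, the following are equivalent.*

- *(a) $*$ satisfies (CB$^{\rm r}$).*
- *(b) (iLIC) holds for some contraction, regular or not, and some inclusive $\mathrm C$.*
- *(c) There is an inclusive, symmetric $\mathrm C$ such that, for all $\Psi,A$, some $\Theta$ with $[\Theta]\subseteq[\Psi]$ has $[\Psi*A]_c=\mathrm C([\Theta]_c;A)$.*
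- *(d) $*$ and $\div_*$ satisfy (iLIRC).*

So, once the contraction may be chosen, no inclusive operator defines any DP revision that rational closure cannot. Clause (c) covers any number of preliminary contractions, by any sentences, chosen with full knowledge of $\Psi$ and $A$. For lexicographic revision, even symmetry is unnecessary.

**Theorem 3.** *There is no inclusive $\mathrm C$ such that, for all $\Psi,A$, some $\Theta$ with $[\Theta]\subseteq[\Psi]$ has $[\Psi*_LA]_c=\mathrm C([\Theta]_c;A)$.*

Lexicographic revision satisfies (NLI) with every regular contraction, so the question of [5] has a negative answer for it. Inclusion cannot simply be dropped from the theorem, since one could then let $\mathrm C$ perform lexicographic revision itself.

**Example 1.** Let $p$ and $q$ say that the first and the second of two coins landed heads. I believe that exactly one did, so that $\Psi$ has levels $\{p\bar q,\bar pq\}$ and $\{pq,\bar p\bar q\}$. A witness reports $p$, and another then reports $q$. Here $\neg q\notin[\Psi]$, $\neg q\in[\Psi*p]$ and $p\notin[\Psi*q]$. Already (CB$^{\rm w}$) requires me to abandon $p$. Lexicographic revision lets me keep both reports, but no DP revision defined by an inclusive instance of (iLIC) does.

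### 4.2 Bases in place of conditional belief sets

One might blame these results on the size of $[\Psi\div\neg A]_c$, every member of which Inclusion preserves. Suppose instead that $A$ is added to a base. Call $\Delta$ *available at* $\Psi$ if $\Delta\subseteq[\Theta]_c$ for some $\Theta$ with $[\Theta]\subseteq[\Psi]$. This covers every base of every state reachable from $\Psi$ by contractions.

Bases do help if the input also carries a degree of firmness, as in System $Z^+$ [11]. For an integer $s\ge1$, define $\mathrm C^s_{\rm rat}(\Delta;A)$ from the least model of $\Delta\cup\{A\}$ whose values outside $A$ are at least $s$. The case $s=1$ is rational closure.

**Proposition 3.** *Let $*$ be a DP revision, let $A\notin[\Psi]$, and let $D$ lie on level $h$ of $\Psi*A$. The least $s$ for which some $\Delta$ available at $\Psi$ has $\mathrm C^s_{\rm rat}(\Delta;A)=[\Psi*A]_c$ is $h$. It is attained by a $\Delta$ with $\mathrm C_{\rm rat}(\Delta)=[\Psi\div_*\neg A]_c$.*

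On this scale, lexicographic revision needs firmness $n-1$ in the worst case: take a linear order and let $A$ exclude only its minimal world. Without extra firmness, bases gain just the difference between our two postulates.

**Theorem 4.** *For a DP revision $*$, the following are equivalent.*

- *(a) $*$ satisfies (CB$^{\rm w}$).*
- *(b) For all $\Psi,A$, there is a $\Delta$ available at $\Psi$ such that $[\Psi*A]_c$ is the plain rational, lexicographic or maximum entropy closure of $\Delta\cup\{A\}$.*
- *(c) For all $\Psi,A$, there is a $\Delta$ with $\mathrm C_{\rm rat}(\Delta)=[\Psi\div_*\neg A]_c$ and $\mathrm C_{\rm rat}(\Delta\cup\{A\})=[\Psi*A]_c$.*

The verdict in Example 1 thus holds for all three standard closures, however the contracted state is presented.

### 4.3 Rational closure and the New Levi Identity

The abstract and Section 4.3 of [5] state that (iLIRC) and (NLI) together identify revision with natural revision. The two identities do imply that $*$ and $*_N$ agree on the input $A$ at states of the form $\Psi\div\neg A$. But not every state has that form.

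That (iLIRC) sends regular contractions to DP revisions is not new; compare [14] and [5, Proposition 3]. The next result identifies the range of this map and what (NLI) adds.

**Theorem 5.** *(iLIRC) defines a bijection from the regular contractions onto the DP revisions satisfying (CB$^{\rm r}$), with inverse $*\mapsto\div_*$. A corresponding pair satisfies (NLI) iff the contraction is idempotent, that is, iff $(\Psi\div\neg A)\div\neg A=\Psi\div\neg A$ for all $\Psi,A$.*

Since $\div_R$ is idempotent, **restrained revision and restrained contraction satisfy both identities**. In Example 1, the state $\Psi\div_R\neg p$ has levels $\{p\bar q,\bar pq\},\{pq\},\{\bar p\bar q\}$. Revising it by $p$, with either $*_N$ or $*_R$, gives
$$p\bar q\prec\bar pq\prec pq\prec\bar p\bar q .$$
This is $\Psi*_Rp$. In $\Psi*_Np$, the last two worlds are tied.

Nor is the claim rescued by requiring that contraction by a non-belief leave the state unchanged. Every such contraction is idempotent, including the one that otherwise follows $\div_R$.

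In fact the two identities leave almost all the freedom that the DP postulates allow. Let $\mathsf R_n$ be the number of DP revisions on $n$ worlds. Let $\mathsf B_n$ be the number of those that satisfy both (iLIRC) and (NLI) with some regular contraction.

**Theorem 6.** *As $n\to\infty$, $\ \log\mathsf B_n=\big(1-O(\tfrac{\log n}{n})\big)\log\mathsf R_n$.*

## 5 Is lexicographic revision reducible to contraction at all?

Theorem 3 allows any number of contractions before the closure step. It says nothing about contractions after it, which in the single-step case are familiar from Hansson's reversal of the Levi Identity [12]. For $\neg A\notin[\Theta]$, let $\Theta+A$ be the state corresponding to $\mathrm C_{\rm rat}([\Theta]_c\cup\{A\})$.

**Proposition 4.** *Each of the pairs $(*_N,\div_N)$, $(*_R,\div_R)$ and $(*_L,\div_P)$ satisfies*
$$\Psi*A=\big((\Psi\div\neg A)+A\big)\div\neg A .$$

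One identity, using only contraction and rational closure, thus defines all three elementary revision operators. The second contraction changes no belief, but it can change conditional beliefs.

Among definitions of $*_L$ built from contractions and one inclusive closure step, this is as short as possible. A contraction must precede that step, since $[\Psi]_c\cup\{A\}$ is inconsistent when $\neg A\in[\Psi]$. By Theorem 3, another must follow it.

## 6 Conclusions and further work

Lexicographic and maximum entropy closure correspond to restrained revision, as rational closure does to natural revision. No inclusive closure operator corresponds to lexicographic revision. The real commitment of an inclusive, closure-based Levi Identity is (CB$^{\rm r}$), a principle much weaker than (CB) but still open to the doubts raised by Example 1.

Two questions remain. First, Proposition 3 measures firmness only for rational closure. We do not know how firm the input must be for maximum entropy closure of a base to reproduce lexicographic revision. Second, it would be useful to have postulates for the DP revisions that satisfy the identity of Section 5 with some regular contraction.

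## Appendix

### Proof of Theorem 1

We begin with a lemma on entropy. The exponential form of the solution is standard [10]. We prove the error estimate because we need it for arbitrary consistent sets.

**Lemma 1.** *Fix a consistent list of $N\geq1$ conditionals. Let $p=p_\delta$ maximise entropy when the $i$-th constraint has coefficient $\delta_i\in\{\delta,\delta^n\}$. There are $\lambda_i\geq0$ and $p_0>0$, depending on $\delta$, such that:*

- *(i) if $\lambda_i>0$, the $i$-th constraint holds with equality;*
- *(ii) $p(w)=(1+o(1))\,p_0\,e^{-F(w)}$ as $\delta\to0$, where $F(w)$ is the sum of the $\lambda_i$ over the conditionals violated by $w$.*

Let $\kappa$ be a model of the list. The distribution proportional to $(\delta^n/n)^{\kappa(w)}$ is feasible and strictly positive. Entropy is strictly concave and has infinite slope at a zero coordinate, so the maximiser is unique and strictly positive.

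The constraints are linear, so the Karush–Kuhn–Tucker conditions give multipliers satisfying (i), with
$$p(w)=p_0\,e^{-F(w)+\theta(w)},\qquad \theta(w)=\sum_{i\,:\,w\text{ verifies }i}\delta_i\lambda_i .$$
Put $\Lambda=\max_i\lambda_i$. Then $0\le\theta(w)\le N\delta\Lambda$, so it suffices to show that $\delta\Lambda\to0$.

Let $c=\log(n/\delta^n)+N\delta\Lambda$. For $t\ge0$, let $I_t=\{i:\lambda_i>t\}$, and suppose that $I_t\ne\varnothing$. Choose a world $u$ that minimises $\kappa$ on the union of the antecedents in $I_t$. Then $u$ violates no member of $I_t$ and verifies some $i\in I_t$. In particular, $F(u)\le Nt$.

By (i), the violators of $i$ have total probability at least $\delta^np(u)$. So one of them, $w$, has $p(w)\ge\delta^np(u)/n$. Taking logarithms,
$$\lambda_i\le F(w)\le F(u)+\theta(w)+\log(n/\delta^n)\le Nt+c .$$
Hence $I_{Nt+c}$ is a proper subset of $I_t$.

Starting from $t=0$, at most $N$ such steps empty the set. Therefore
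$$\Lambda\le c\,(1+N+\dots+N^{N-1})\le N^Nc .$$
Once $\delta N^{N+1}\le\frac12$, this gives $\Lambda\le2N^N\log(n/\delta^n)$, and so $\delta\Lambda\to0$. This proves the lemma.

We turn to the theorem. Let $V=B\setminus E$, and let $\min(\Theta,B)$ lie on level $j$. By hypothesis, $\min(\Theta,B)$ contains a verifier of $\gamma$. So level $0$ of $\Theta$ is not included in $V$. It follows that $R=\Theta*_R\neg V$ is obtained by splitting every level of $\Theta$, with the $V$-worlds placed above the others.

**(a) Lexicographic closure.** Let $T$ be obtained by splitting only level $j$ in this way. Its level function is a model of $[\Theta]_c\cup\{\gamma\}$.

Each world $y$ on a level $k\geq1$ of $T$ violates a premise whose antecedent first meets $T$ on level $k-1$. If $y\in V$ lies on level $j$ of $\Theta$, that premise is $\gamma$. Otherwise any $u$ on level $k-1$ of $T$ has $u\prec_\Theta y$, and we take $\{u,y\}\Rightarrow\{u\}$. By induction on $k$, every model has value at least $k$ on the levels of $T$ from $k$ upwards. So the level function of $T$ is the least model (compare [6, Proposition 11]).

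A world on level $k\geq 1$ of $T$ thus violates a premise of rank $k-1$, and no world on level $k\geq0$ violates one of rank $k$ or more. Hence the lexicographic order refines $T$.

Now let $x\sim_Ty$. The transposition of $x$ and $y$ preserves both $\Theta$ and $T$, so it permutes $[\Theta]_c$ and preserves ranks. Thus $x$ and $y$ violate equally many members of $[\Theta]_c$ of each rank. The additional premise $\gamma$ breaks the tie exactly when one of them is in $V$ and the other is not, and it does so against the one in $V$. The resulting order is $R$.

This proves the claim for $\mathrm C^+_{\rm lex}$. It also proves it for $\mathrm C_{\rm lex}$ when $\gamma\notin[\Theta]_c$, where the two coincide.

**(b) Maximum entropy closure.** Let $U(u)=\{w:u\prec_\Theta w\}$. For each $u\in W$, the conditional $\gamma_u=(\{u\}\cup U(u))\Rightarrow\{u\}$ belongs to $[\Theta]_c$ and imposes
$$p(U(u))\le\delta\,p(u).\tag{1}$$
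These constraints imply all the others from $[\Theta]_c$. Indeed, if $B'\Rightarrow E'\in[\Theta]_c$ and $u\in\min(\Theta,B')$, then $u\in B'\cap E'$ and $B'\setminus E'\subseteq U(u)$.

We may therefore apply Lemma 1 to the $\gamma_u$ together with $\gamma$. Call the multipliers $\lambda_u$ and $\lambda$. Worlds tied in $\Theta$ violate the same $\gamma_u$. So, for $x\sim_\Theta y$,
$$\frac{p(y)}{p(x)}=\begin{cases}1+o(1)&\text{if both or neither are in }V,\\(1+o(1))\,e^{-\lambda}&\text{if }y\in V\text{ and }x\notin V.\end{cases}\tag{2}$$
We claim that $\lambda\to\infty$ if $V\ne\varnothing$.

*The plain operator, with $\gamma\notin[\Theta]_c$.* Here $\min(\Theta,B)$ contains a violator $y$ as well as a verifier $x$. By (1) and (2), every verifier has probability at most $(1+o(1))p(x)$. The constraint for $\gamma$ then gives $p(y)\le(1+o(1))\,n\delta\,p(x)$. By (2), $\lambda\to\infty$.

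*The operator $\mathrm C^+_{\rm ME}$.* Suppose that $\lambda$ stays bounded along some sequence $\delta\to0$, and work along that sequence. By (2), tied worlds have probabilities within a constant factor of one another. We show by induction that the worlds on level $i$ of $\Theta$ have probability of exact order $\delta^i$. For $i=0$ this follows from (1).

Let $x$ be on level $i$ and $y$ on level $i+1$. By (1) and Lemma 1, $F(y)-F(x)\to\infty$. Up to a bounded term, this difference is the sum of the $\lambda_u$ with $u$ on level $i$. So for small $\delta$ one of them is positive, and $p(U(u))=\delta p(u)$ for that $u$. By (1), the levels above $i+1$ carry only an $O(\delta)$ fraction of $p(U(u))$. Hence $p(y)$ has exact order $\delta^{i+1}$.

There are at most $n$ levels, so every world has probability $\Omega(\delta^{n-1})$. This contradicts $p(V)\le\delta^n$ and proves the claim.

By (1) and (2), the ratio $p(y)/p(x)$ now tends to $0$ if $x\prec_Ry$, and to $1$ if $x\sim_Ry$. Hence $p(E'\mid B')\to1$ iff $\min(R,B')\subseteq E'$, as required.

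**(c) The plain operators, with $\gamma\in[\Theta]_c$.** The premise set is just $[\Theta]_c$. Apply the result for $\mathrm C^+$ to $\top\Rightarrow\top$, which has no violators and so has no effect. ∎

### Proof of Proposition 1

Let $\Theta=\Psi\div\neg A$, whose level $0$ is $M\cup D$. Then $\mathrm{Cn}([\Theta]\cup\{A\})=\mathrm{Cn}([\Theta]\cup\{M\})$.

Contracting $\Theta$ by $\neg M$ preserves level $0$ and, by regularity, the order outside $M$. So $\Theta\div\neg M=\Theta$. Revising $\Theta$ by $M$ puts $M$ at the bottom and preserves the order outside $M$. So $\Theta*M=\Theta*_NA$. Therefore
$$[\Psi*A]_c=\mathrm C([\Theta]_c;A)=\mathrm C([\Theta\div\neg M]_c;M)=[\Theta*M]_c=[\Theta*_NA]_c .\qquad∎$$

### Proof of Proposition 2

The common antecedent says that $B$ meets $\min(\Psi,W)$ and misses $M$. In that case $\min(\Psi,B)=B\cap D\ne\varnothing$.

Let $L$ be level $1$ of $\Psi*A$. If $L\supseteq D$, then $\min(\Psi*A,B)=B\cap L\supseteq B\cap D$, with equality if $L=D$. This gives the two postulates.

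Conversely, if $D\ne\varnothing$, then $B=W\setminus M$ satisfies the antecedent. For this $B$ we have $\min(\Psi*A,B)=L$ and $\min(\Psi,B)=D$. ∎

### Proof of Theorem 2

We first check the regularity of $\div_*$, which is an instance of [2, Proposition 7].

**Lemma 2.** *Suppose that $\Psi\trianglelefteq_AR$ and that level $0$ of $R$ is $M$. Let $\Theta$ have level $0$ equal to $M\cup D$ and order the other worlds as $R$ does. Then $\Psi\trianglelefteq_A\Theta$.*

The set $M$ is the lowest class of $A$, and $D$ is empty or the lowest class of $\neg A$. So the orders within $A$ and within $\neg A$ are preserved.

Let $x\in A$, $y\notin A$ and $x\preccurlyeq_\Psi y$. If $y\in D$, then $x\in M$, and the two are tied in both $\Psi$ and $\Theta$. If $y\notin D$, then either $x\in M$, so that $x\prec_\Theta y$, or $\Theta$ agrees with $R$ on $\{x,y\}$. This proves the lemma.

**From (a) to (d).** Natural revision of $\Psi\div_*\neg A$ by $A$ puts $M$ first, then $D$ if it is nonempty, and then the other worlds in the order of $\Psi*A$. By Proposition 2, this is $\Psi*A$.

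**From (d) to (b) and (c).** Rational closure is inclusive and symmetric, and $[\Psi\div_*\neg A]\subseteq[\Psi]$.

**From (b) or (c) to (a).** Suppose that $D\neq\varnothing$, and put $R=\Psi*A$. In case (b), put $\Theta=\Psi\div\neg A$. In either case, let $X$ be level $0$ of $\Theta$, so that $D\subseteq X$. By Inclusion, $R$ refines $\Theta$. Hence $X$ is a union of initial levels of $R$, and in particular $M\subseteq X$.

We claim that $X\cap A=M$. In case (b), this holds because $X=M\cup D$. In case (c), transposing two worlds of $X\cap A$ fixes $[\Theta]_c$ and $A$, and therefore fixes $R$. So all of $X\cap A$ lies on one level of $R$, which must be $M$.

Since $X\ne M$, level $1$ of $R$ is included in $X\setminus A$. It is therefore $\min(R,\neg A)=\min(\Psi,\neg A)=D$. Now apply Proposition 2. ∎

### Proof of Theorem 3

Let $A=\{x,y\}$ with $x\neq y$. Let $\Psi_1$ have levels $\neg A,\{x\},\{y\}$, and let $\Psi_2$ have levels $\neg A,\{y\},\{x\}$. Suppose that $\Theta_1$ and $\Theta_2$ are as in the statement.

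Level $0$ of $\Theta_i$ includes $\neg A$. By Inclusion, it is a union of initial levels of $\Psi_i*_LA$. But $\neg A$ is the last level of that order, so level $0$ of $\Theta_i$ is all of $W$.

Thus $\Theta_1=\Theta_2$, and so $\Psi_1*_LA=\Psi_2*_LA$. This is false, since the two orders disagree on $\{x,y\}$. ∎

### Proof of Proposition 3

Put $R=\Psi*A$.

**Lower bound.** Let $\Delta\subseteq[\Theta]_c$ with $[\Theta]\subseteq[\Psi]$, and let $d\in D$. Then $d$ is on level $0$ of $\Theta$, so it violates no member of $\Delta$.

Let $\kappa$ be the model defining $\mathrm C^s_{\rm rat}(\Delta;A)$. It is bounded above by $s$ times the least model of $\Delta\cup\{A\}$, so it vanishes at some $A$-world. Lowering $\kappa(d)$ to $s$ therefore leaves a model of the required kind. By minimality, $\kappa(d)=s$. If $\kappa$ induces $R$, at most $s$ levels lie below $d$, and so $h\le s$.

**Upper bound.** Let $\Theta=\Psi\div_*\neg A$ and $\Delta=[\Theta]_c\cap[R]_c$. The level functions of $\Theta$ and $R$ are both models of $\Delta$. Every model $\kappa$ of $\Delta$ has $\kappa(u)<\kappa(w)$ whenever $u$ is strictly below $w$ in both orders.

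If $w$ is on level $k\geq1$ of $\Theta$, choose $u\notin D$ on level $k-1$. The two orders agree outside $D$, so $u$ is below $w$ in both. By induction, $\kappa(w)\geq k$. Hence $\mathrm C_{\rm rat}(\Delta)=[\Theta]_c$.

Since $D=\min(R,\neg A)$, the level function of $R$ is a model of $\Delta\cup\{A\}$ with values at least $h$ outside $A$. Let $\kappa$ be any such model, and let $w$ be on level $k\geq1$ of $R$. If $w\in D$, then $\kappa(w)\geq h=k$. Otherwise $w\notin M\cup D$, so every $u$ on level $k-1$ of $R$ is also below $w$ in $\Theta$. By induction, $\kappa(w)\geq k$ again. Hence $\mathrm C^h_{\rm rat}(\Delta;A)=[R]_c$. ∎

### Proof of Theorem 4

**From (a) to (c).** If $D=\varnothing$, take $\Delta=[\Psi*A]_c=[\Psi\div_*\neg A]_c$. Otherwise $h=1$ by Proposition 2, and Proposition 3 applies.

**From (c) to (b).** We have $\Delta\subseteq\mathrm C_{\rm rat}(\Delta)=[\Psi\div_*\neg A]_c$, so $\Delta$ is available at $\Psi$.

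**From (b) to (a).** Let $R=\Psi*A$ and $d\in D$. As above, the only premise that $d$ violates is $\top\Rightarrow A$. Since $d\notin M$, it suffices by Proposition 2 to show that every $w\prec_Rd$ is minimal in $R$.

*Rational closure.* This is the lower bound of Proposition 3, with $s=1$.

*Lexicographic closure.* The world $d$ has exactly one violation, of rank $0$. A world strictly below it has none, and is therefore minimal.

*Maximum entropy closure.* Apply Lemma 1, with $\lambda$ the multiplier of $\top\Rightarrow A$. By consistency, some world violates no premise and so has $F=0$. As $F\geq0$ everywhere, $p_0$ is bounded and bounded away from $0$.

Now $F(d)=\lambda$ and $p(d)\le\delta$, so $\lambda>0$ for small $\delta$. The constraint is then tight, giving $p(\neg A)=\delta/(1+\delta)$. Every $\neg A$-world has $F\geq\lambda=F(d)$. Hence
$$p(d)\ge(1-o(1))\,p(\neg A)/n=\Omega(\delta).$$
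If $w\prec_Rd$, then $p(d)/p(w)\to0$, and so $p(w)/\delta\to\infty$. A world that violates a premise has probability at most $\delta$, so $w$ violates none. Thus $p(w)$ is bounded away from $0$, and no world is strictly below $w$ in $R$. ∎

### Proof of Theorem 5

Let $\div$ be regular, and define $*$ by (iLIRC). Then $\Psi*A$ arises from $\Psi\div\neg A$ by splitting level $0$ into $M$ and $D$. By transitivity of $\trianglelefteq_A$, the operator $*$ is a DP revision. It satisfies (CB$^{\rm r}$) by Proposition 2, and $\div_*=\div$.

Conversely, by Lemma 2 and Theorem 2, every DP revision satisfying (CB$^{\rm r}$) arises in this way from the regular contraction $\div_*$.

For the last claim, put $\Theta=\Psi\div\neg A$ and $\Theta'=\Theta\div\neg A$. Given (iLIRC), the identity (NLI) says that $\Theta*_NA=\Theta'*_NA$. Both $\Theta$ and $\Theta'$ have level $0$ equal to $M\cup D$, and natural revision by $A$ leaves their other levels intact. So the equation holds iff $\Theta=\Theta'$. ∎

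### Proof of Theorem 6

Logarithms are to base $2$. Let $I$ be the number of pairs $(\Psi,A)$. Let $\rho(\Psi,A)$ count the states $R$ with $\Psi\trianglelefteq_AR$ whose level $0$ is $M$. The values of a DP revision can be chosen independently, so
$$\log\mathsf R_n=\sum_{\Psi,A}\log\rho(\Psi,A).$$
By Theorem 5, $\mathsf B_n$ is the number of idempotent regular contractions, and $\mathsf B_n\le\mathsf R_n$. Two lemmas give the matching lower bound.

**Lemma 3.** $\log\mathsf B_n\ge(1-\frac1n)\big(\log\mathsf R_n-I\log(4n^2)\big)$.

Fix $A$. Let $\Gamma(\Psi)$ be the set of states $\Theta$ with $\Psi\trianglelefteq_A\Theta$ whose level $0$ is $M\cup D$, and put $g(\Psi)=|\Gamma(\Psi)|$.

Lemma 2 maps each $R$ counted by $\rho(\Psi,A)$ into $\Gamma(\Psi)$. The state $R$ is determined by its image together with the position of the tied block $D$, for which there are fewer than $2n$ possibilities. So $g(\Psi)\ge\rho(\Psi,A)/(2n)$.

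Let $\mathcal U$ be the set of states whose level $0$ meets $A$. Every $\Gamma(\Psi)$ is included in $\mathcal U$, and every $\Theta\in\mathcal U$ belongs to $\Gamma(\Theta)$. Suppose that $\mathcal F\subseteq\mathcal U$ meets every $\Gamma(\Psi)$. We obtain an idempotent regular rule for contracting by $\neg A$ by fixing each member of $\mathcal F$ and sending every other $\Psi$ to any member of $\mathcal F\cap\Gamma(\Psi)$. The logarithm of the number of these rules is
$$S(\mathcal F)=\sum_{\Psi\notin\mathcal F}\log|\mathcal F\cap\Gamma(\Psi)| .$$

Let $\mathcal F_0$ be the set of all states $\Psi\div_P\neg A$. It meets every $\Gamma(\Psi)$. In a member $\Theta$ of $\mathcal F_0$, the $A$-worlds outside level $0$ already precede the $\neg A$-worlds outside level $0$, so $\Gamma(\Theta)=\{\Theta\}$. Form $\mathcal F$ by adding to $\mathcal F_0$ each other member of $\mathcal U$, independently, with probability $1/n$.

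We claim that each $\Psi$ contributes at least $(1-\frac1n)\log\frac{g(\Psi)}{2n}$ to the expectation of $S(\mathcal F)$. Contributions are nonnegative, so we may assume that $g=g(\Psi)>2n$. Then $\Psi\notin\mathcal F_0$, and $\Psi\notin\mathcal F$ with probability at least $1-\frac1n$.

Conditional on this event, $|\mathcal F\cap\Gamma(\Psi)|$ stochastically dominates $1+X$, where $X$ is binomial with parameters $g-2$ and $1/n$. We have
$$\mathbb E\frac1{1+X}=\frac{n\,\big(1-(1-1/n)^{g-1}\big)}{g-1}\le\frac n{g-1}.$$
By Jensen's inequality, $\mathbb E\log(1+X)\ge\log\frac{g-1}n\ge\log\frac g{2n}$. This proves the claim.

Some $\mathcal F$ therefore satisfies
$$S(\mathcal F)\ge\Big(1-\frac1n\Big)\sum_\Psi\log\frac{\rho(\Psi,A)}{4n^2}.$$
Rules for different $A$ can be combined freely, so summing over $A$ proves the lemma.

**Lemma 4.** $\log\mathsf R_n=\Omega(nI)$.

Let $\Psi$ have $k$ levels $L_0,L_1,\dots$, grouped into the disjoint pairs $(L_{2i},L_{2i+1})$. Call a pair *free* if $L_{2i}$ contains a $\neg A$-world and $L_{2i+1}$ contains an $A$-world.

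Choose any set of free pairs, omitting the pair that contains $M$ if there is one. Within each chosen pair, put the $A$-worlds below the $\neg A$-worlds, keeping the order within each group. Then move $M$ to the bottom. The result is counted by $\rho(\Psi,A)$, and different choices give different results. So $\log\rho(\Psi,A)$ is at least the number of free pairs minus one.

For a uniformly random subset $A$ of $W$, each pair is free with probability at least $1/4$. Excluding the empty set only increases this probability. The average of $\log\rho(\Psi,A)$ over inputs is thus at least $\lfloor k/2\rfloor/4-1$.

There are at least $n!\geq(n/e)^n$ states, and at most $(n/4)^n$ of them have $k\le n/4$. All but a fraction $(e/4)^n$ of the states therefore have $k>n/4$, and the lemma follows.

Dividing the inequality of Lemma 3 by $\log\mathsf R_n$ and applying Lemma 4 gives the theorem. ∎

### Proof of Proposition 4

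Let $*$ be elementary, and put $T=(\Psi\div_*\neg A)+A=(\Psi\div_*\neg A)*_NA$. Since $A\in[T]$, the definition of $\div_*$ gives $T\div_*\neg A=T*A$. It remains to show that $T*A=\Psi*A$.

If $*$ is $*_N$ or $*_R$, then $T=\Psi*A$ by Theorem 2, and a second revision by $A$ changes nothing.

If $*$ is $*_L$, then $T$ agrees with $\Psi$ within $A$ and within $\neg A$. Lexicographic revision by $A$ depends only on these two orders. ∎
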